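\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\maxdet}{\mathsf{MAXDET}}
\DeclareMathOperator{\greedy}{\mathsf{Greedy}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\title{Composable Coresets for Determinant Maximization: The Exponent of Greedy is the Bias of the Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Determinant maximization} asks for the $k$ vectors of a point set in $\RR^d$ that have the largest Gram determinant. On large inputs, it is common to split the points among machines and keep only the $k$ points that Greedy picks on each machine. We determine the exponent in the approximation factor of this coreset when the points are routed independently of one another.

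Suppose that point $p$ goes to machine $i$ with probability $\pi_{p,i}$, and call $\beta=\sum_i\max_p\pi_{p,i}$ the \emph{bias} of the partition. For every point set and any number of machines, the approximation factor is at most $(32k)^{\beta k}$ in geometric mean. For every fixed finite family of routing distributions, the worst-case factor is $k^{(\beta+o(1))k}$.

A uniformly random partition has bias $1$. There the worst-case factor is $\Theta(k)^k$, the same as for Greedy on a single machine. A deterministic partition into $m$ parts has bias $m$. In particular, the $O(k)^{3k}$ guarantee claimed for all partitions by Gollapudi, Mahabadi and Sivashankar fails with four parts. Finally, when Greedy is run for a fixed number $r$ of rounds, each on a fresh uniformly random partition, the worst-case exponent is exactly $r$.
\end{abstract}

\section{Introduction}
Let $P$ be a finite set of vectors in $\RR^d$ and let $k\le d$. For $B\subseteq P$, write $\det(B)$ for the determinant of the Gram matrix of $B$, that is, the squared volume that $B$ spans. \emph{Determinant maximization} is the problem of finding a $k$-subset with the largest determinant, and we denote the optimal value by $\maxdet_k(P)$. An optimal set is a mode of a determinantal point process, which makes the problem a standard way to select a diverse summary of a data set \cite{KT12}.

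A factor of $e^{k+o(k)}$ can be achieved by rounding a convex relaxation \cite{Nik15}. Applications usually rely on the \emph{greedy} algorithm instead, which repeatedly takes the point farthest from the span of the points taken so far \cite{CM09}. In numerical linear algebra this is QR factorization with column pivoting.

When $P$ is too large for one machine, it is split into parts $P_1,\dots,P_m$, and each part is replaced by a small subset $c(P_i)$. The map $c$ is an \emph{$\alpha$-composable coreset} \cite{IMMM14} if
\begin{equation}\label{eq:def}
\maxdet_k\left(\cup_{i=1}^m P_i\right)\le\alpha\cdot\maxdet_k\left(\cup_{i=1}^m c(P_i)\right)
\end{equation}
for all choices of the parts. Spectral spanners give $\alpha=\tilde O(k)^k$ with $\tilde O(k)$ points per part, and coresets of polynomial size cannot beat $k^{k-o(k)}$ \cite{IMOR20}. With $k$ points per part, local search gives $O(k)^{2k}$ and greedy gives $2^{O(k^2)}$ \cite{MIOR19}. In experiments, greedy does far better than this last bound suggests \cite{MKSK13,MIOR19}.

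Gollapudi, Mahabadi and Sivashankar \cite{GMS23} set out to explain this. They state that one swap increases the volume of a greedy solution by a factor of at most $1+\sqrt k$ (their Theorem~5). They deduce that greedy is an $O(k)^{3k}$-composable coreset (their Theorem~4), and they ask for the right constant in the exponent. However, the proofs of their Claims~7 and~8 bound the norm of the inverse of a unit triangular matrix by its largest eigenvalue, which is not valid. Kahan's classical example shows that one swap can gain a factor exponential in $k$ \cite{Kah66}; see also \cite{GE96,DGTY24}. It is therefore still unexplained when greedy is a $k^{O(k)}$ coreset, and with what exponent.

Random partitions are a natural place to look. The experiments in \cite{GMS23} use random parts, and for submodular maximization a random partition makes greedy a constant-factor coreset \cite{MZ15,BENW15}. Those results give at best a constant fraction of the \emph{logarithm} of the determinant, so they imply no bound on $\alpha$.

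\paragraph{Our contribution.}
We show that the constant in the exponent measures how strongly the partition depends on the data. We consider partitions in which each point independently draws a machine from its own distribution. This includes both uniformly random and adversarial partitions. To each such partition we attach a number $\beta\ge1$, its bias.
\begin{itemize}
\item The factor of greedy is at most $(32k)^{\beta k}$ for every point set and any number of machines (Theorem~\ref{thm:upper}). For a uniformly random partition this is $(32k)^k$. On such partitions, plain greedy therefore improves on the published guarantees for local search and for spectral spanners.
\item For every fixed finite family of distributions, the exponent $\beta$ is attained (Theorem~\ref{thm:lower}). The exponent $3$ claimed in \cite{GMS23} is thus valid for such a family if and only if its bias is at most $3$.
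\item For a fixed number $r$ of rounds with fresh uniformly random partitions, the worst-case exponent is exactly $r$ (Theorem~\ref{thm:rounds}). The usual two-round distributed greedy algorithm has exponent $2$.
\end{itemize}

\subsection{Preliminaries}
\subsubsection{The Greedy Algorithm}
Points carry labels, so a point set may contain several copies of a vector. We write $\greedy_j(S)$ for the first $j$ points that Algorithm~\ref{alg:greedy} picks from $S$, and $\greedy(S)$ for its output. Ties are broken by one fixed order on the labels. We always assume that $\rank(P)\ge k$.

The single-machine performance of greedy on subsets of $P$ is measured by
\[
\rho(P)=\max\left\{\frac{\maxdet_j(S)}{\det(\greedy_j(S))}\;:\;S\subseteq P,\ 1\le j\le\min\{k,\rank S\}\right\}.
\]
Theorem~\ref{thm:swap} below shows that $\rho(P)\le k^k$.

\subsubsection{Routings and their Bias}
\begin{definition}[Routing, Bias]
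A \emph{routing} gives each $p\in P$ a probability distribution $(\pi_{p,1},\dots,\pi_{p,m})$. Each point $p$ independently draws a machine $\sigma(p)$ from its distribution, and $P_i=\sigma^{-1}(i)$. The \emph{bias} of the routing is
\begin{equation}
\beta=\sum_{i=1}^m b_i,\qquad\text{where}\quad b_i=\max_{p\in P}\pi_{p,i}.
\end{equation}
\end{definition}

We have $1\le\beta\le m$. In information theory, $\ln\beta$ is called the maximal leakage of the channel from points to machines \cite{IWK20}. Here are four examples.
\begin{itemize}
\item If all points use the same distribution, then $\beta=1$.
\item A deterministic partition into $m$ nonempty parts has $\beta=m$.
\item If $s$ sites hold arbitrary nonempty data sets, and each site spreads its data uniformly over its own machines, then $\beta=s$.
\item If each point goes to an adversarially chosen machine with probability $\theta$ and to a uniform machine otherwise, then $\beta\le1+\theta(m-1)$.
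\end{itemize}

Let $U$ be the output of Algorithm~\ref{alg:coreset}. Its rank is at least $k$, because either some part has rank at least $k$ or every greedy set spans its part. We define the \emph{loss} $L$ and the \emph{approximation factor} $\alpha$ by
\[
L=\ln\frac{\maxdet_k(P)}{\maxdet_k(U)}\ge0,\qquad\alpha=\exp(\EE L).
\]
For a deterministic partition, $\alpha$ is the ratio in \eqref{eq:def}. In general, Jensen's inequality gives $\EE\maxdet_k(U)\ge\maxdet_k(P)/\alpha$, which is the form of guarantee used for randomized composable coresets in \cite{MZ15}.

\subsection{Outline of our approach}
Since greedy is not locally optimal, discarding one optimal point can cost a factor $2^{\Theta(k)}$, and there are $k$ optimal points. We ask instead:
\[
\textit{How many optimal points can be expensive for the same machine?}
\]
Section~\ref{sec:swap} shows that there are few. Swapping $t$ points of a greedy solution gains a factor of at most $(4t)^k$, far less than the $t$-th power of the gain from one swap. Each machine thus has a budget of about $k\ln k$ in log-determinant, shared among all the optimal points that it would reject. Machine $i$ receives each of these points with probability at most $b_i$, so it spends at most a $b_i$ fraction of its budget on average. This leads to our main result.

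\begin{theorem}\label{thm:upper}
Let $P\subseteq\RR^d$ have rank at least $k$, and consider any routing of bias $\beta$.
\begin{enumerate}
\item[(a)] $\alpha\le\left(32^k\rho(P)\right)^\beta\le(32k)^{\beta k}$.
\item[(b)] If $\beta\le k$, then $\alpha\le(136k/\beta)^{\beta k}$. In this case, for all $\eps,\delta\in(0,1]$, with probability at least $1-\delta$,
\[
L\le(1+\eps)\,\beta k\ln\frac{136k}{\beta}+\frac{7k}{\eps}\ln\frac3\delta .
\]
\end{enumerate}
\end{theorem}

Part (a) also applies to benign data. If greedy is within $C^k$ of optimal on the subsets of $P$, in the sense that $\rho(P)\le C^k$, then on a uniformly random partition its factor is at most $(32C)^k$. The next theorem gives lower bounds.

\begin{theorem}[Tightness]\label{thm:lower}
The following hold already for $d=k$.
\begin{enumerate}
\item[(a)] Fix $m$, a nonempty finite family $\Pi$ of distributions on $m$ machines, and $\eps>0$. Let $\beta=\sum_i\max_{\pi\in\Pi}\pi_i$. For all large $k$, there are a point set and a routing with distributions from $\Pi$ such that $L\ge(\beta-\eps)k\ln k$ with probability at least $1-\eps$.
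\item[(b)] There are constants $c_0,u_0>0$ such that, whenever $u=k/m\ge u_0$, some point set has a deterministic partition into $m$ parts with $\alpha\ge(c_0u/\ln u)^{mk}$.
\item[(c)] For all $k$ and $m$, some point set has $\alpha\ge(k/11)^k$ under the uniform routing.
\end{enumerate}
\end{theorem}

Hence the worst-case factor is $k^{(\beta+o(1))k}$ for each fixed family $\Pi$, and $\Theta(k)^k$ for the uniform routing. For deterministic partitions into $m=o(k)$ parts it is $(k/m)^{(1+o(1))mk}$. The case $m=4$ contradicts Theorem~4 of \cite{GMS23}. Taking $u$ to be a large constant shows that the bound $2^{O(k^2)}$ of \cite{MIOR19} has the right form for unrestricted partitions.

Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. We order the optimal points and charge each rejected one its marginal value, following Mirrokni and Zadimoghaddam \cite{MZ15}. We use the stability of greedy under rejected points as in \cite{MZ15,BENW15}, and the rounding inequality of Nikolov \cite{Nik15}. The new steps are the bound for many swaps and a fractional solution that gives weight $b_i$ to the coreset of machine $i$. These weights remove all dependence on the number of machines.

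Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. The difficulty in part (a) is that every point may be able to reach every machine. We construct an input on which the first steps of greedy estimate which distribution favors the current machine. The remaining steps then reject optimal points that use this distribution.

\medskip
\noindent
\begin{minipage}[t]{0.48\textwidth}
\begin{algorithm}[H]
\caption{Greedy}\label{alg:greedy}
\begin{algorithmic}
\STATE {\bfseries Input:} Points $S$, integer $k$.
\STATE $G\gets\emptyset$.
\WHILE{$|G|<\min\{k,|S|\}$}
\STATE Add to $G$ the point of $S\setminus G$ farthest from the span of $G$.
\ENDWHILE
\STATE {\bfseries Return} $G$.
\end{algorithmic}
\end{algorithm}
\end{minipage}
\hfill
\begin{minipage}[t]{0.48\textwidth}
\begin{algorithm}[H]
\caption{Greedy Coreset}\label{alg:coreset}
\begin{algorithmic}
\STATE {\bfseries Input:} Points $P$, integer $k$, and a routing.
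\STATE Draw the parts $P_1,\dots,P_m$.
\STATE Run Algorithm~\ref{alg:greedy} on each part.
\STATE {\bfseries Return} $U=\cup_i\greedy(P_i)$.
\end{algorithmic}
\end{algorithm}
\end{minipage}

\section{Greedy under Many Swaps}\label{sec:swap}
The following theorem takes the place of local optimality. Its two extremes are familiar: compare \cite{GE96} for one swap and \cite{DEFM15} for $k$ swaps.

\begin{theorem}[Many Swaps]\label{thm:swap}
Let $S\subseteq\RR^d$ have rank at least $k$, and let $G=\greedy(S)$. If $B$ is a $k$-subset of $S$ with $|B\setminus G|=t\ge1$, then
\begin{equation}
\det(B)\le\min\{k,4t\}^k\det(G).
\end{equation}
\end{theorem}
\begin{proof}
Let $v_1,\dots,v_k$ be the greedy choices in order, and let $d_j$ be the distance from $v_j$ to the span of $v_1,\dots,v_{j-1}$. Then $d_1\ge\dots\ge d_k>0$ and $\det(G)=\prod_jd_j^2$. Extend the Gram--Schmidt basis of $v_1,\dots,v_k$ to an orthonormal basis $\xi_1,\dots,\xi_d$. By the greedy rule, every $p\in S$ satisfies
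\begin{equation}\label{eq:box}
\langle p,\xi_l\rangle^2\le d_l^2\quad(l<k),\qquad\sum_{l\ge k}\langle p,\xi_l\rangle^2\le d_k^2 .
\end{equation}

Fix $z\ge1$. Define a linear map by $\Phi\xi_l=(z^{j/2}/d_j)\,\xi_l$, where $j=\min\{l,k\}$. The $k$ largest singular values of $\Phi^{-1}$ are $d_jz^{-j/2}$ for $j\le k$. Together with Hadamard's inequality, this gives
\[
\det(B)\le\det(\Phi B)\prod_{j=1}^kd_j^2z^{-j}\le\det(G)\prod_{j=1}^kz^{-j}\prod_{p\in B}\|\Phi p\|^2 .
\]
By \eqref{eq:box}, $\|\Phi p\|^2\le z+\dots+z^k$ for all $p\in S$. The choice $z=1$ gives the bound $k^k$.

The point $v_j$ has no coordinates beyond the $j$-th, so $\|\Phi v_j\|^2\le z+\dots+z^j$. For $z>1$ we have $z+\dots+z^j\le z^{j+1}/(z-1)$, and hence
\[
\frac{\det(B)}{\det(G)}\le\left(\frac z{z-1}\right)^k\prod_{j:\,v_j\notin B}z^{k-j}\le\left(\frac{z^{t+1}}{z-1}\right)^k .
\]
At $z=1+1/t$, the base equals $t(1+1/t)^{t+1}\le4t$.
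\end{proof}

Remark~\ref{rem:swap} shows that the form $O(t)^k$ cannot be improved.

\section{The Bias Bounds the Exponent}\label{sec:upper}
\subsection{Setup}
\paragraph{Parts of low rank.}
For the analysis, add $k$ new dimensions. Let $D$ consist of $k$ orthogonal \emph{dummy} vectors of length $\eta>0$ in these dimensions, and put $c(S)=\greedy(S\cup D)$ for $S\subseteq P$. Then $c(S)$ has $k$ elements and positive determinant.

Take $\eta$ smaller than every nonzero distance from a point of $P$ to the span of a subset of $P$. Dummies are then picked only once $S$ is spanned, so $c(S)\subseteq\greedy(S)\cup D$. Also take $\eta$ so small that every $k$-set containing a dummy has smaller determinant than every independent $k$-subset of $P$. With $G_i=c(P_i)$ and $U^+=\cup_iG_i$, we get
\[
\maxdet_k(U^+)\le\maxdet_k(U).
\]

\paragraph{Rejected points.}
For $G$ in the range of $c$, let $R(G)$ be the set of $p\in P\setminus G$ with $\greedy(G\cup\{p\})=G$. These are the points that lose the comparison at each of the $k$ steps that build $G$. Induction on the steps gives
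\begin{equation}\label{eq:interval}
c(S)=G\quad\Longleftrightarrow\quad G\cap P\subseteq S\subseteq G\cup R(G).
\end{equation}
The event $G_i=G$ thus constrains only the points outside $R(G)$. Conditioned on this event, each $p\in R(G)$ still lies in $P_i$ independently with probability $\pi_{p,i}$.

\paragraph{The potential.}
For $x\in\RR^{P\cup D}$, let
\[
Z(x)=\sum_{|B|=k}\det(B)\prod_{p\in B}x_p .
\]
Let $\mathcal X$ be the convex cone of nonnegative $x$ whose support has rank at least $k$. For $x\in\mathcal X$ and a nonzero point $o$, both $Z(x)$ and $\partial_oZ(x)$ are positive. Put $\kappa_o(x)=Z(x)/\partial_oZ(x)$. Since $Z$ is affine in $x_o$,
\begin{equation}\label{eq:affine}
Z(x+s\one_{\{o\}})=Z(x)\left(1+\frac s{\kappa_o(x)}\right)\qquad(s\in\RR).
\end{equation}
The next lemma is a known property of hyperbolic polynomials; see \cite{BGLS01}. We derive it from G\r{a}rding's theorem.

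\begin{lemma}\label{lem:kappa}
On $\mathcal X$, the function $\kappa_o$ is homogeneous of degree one, superadditive, concave, and nondecreasing in each coordinate.
\end{lemma}
\begin{proof}
G\r{a}rding's theorem \cite{Gar59} says the following. Let $f$ be a homogeneous polynomial on a real vector space with $f(I)>0$, such that $s\mapsto f(A+sI)$ has only real roots for every $A$. Then the connected component $\mathcal K$ of $\{f>0\}$ that contains $I$ is a convex cone.

We apply it to symmetric matrices, where $f(A)$ is the sum of the principal $k\times k$ minors. Up to a constant, $f(A+sI)$ is a repeated derivative of $\det(A+sI)$, so its roots are real. Let $A(x)=\sum_px_p\,pp^T$. The Cauchy--Binet formula gives $Z(x)=f(A(x))$.

For $x\in\mathcal X$, the polynomial $f$ is positive on the segment from $A(x)$ to $I$, so $A(x)\in\mathcal K$. By \eqref{eq:affine}, for $s\ge0$ we have $A(x)-s\,oo^T\in\mathcal K$ if and only if $s<\kappa_o(x)$. As $\mathcal K$ is closed under addition, $\kappa_o$ is superadditive. Homogeneity is clear, and concavity follows. Finally, if $x'\ge x$ and $0<\eps<1$, then $x'-(1-\eps)x\in\mathcal X$, so $\kappa_o(x')\ge(1-\eps)\kappa_o(x)$.
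\end{proof}

\subsection{Charging the Lost Points}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Sums over $i$ range over the machines with $b_i>0$. Fix an optimal $k$-set $O$ and a total order on it. For each $i$ and each $G$ in the range of $c$, define a vector $y_{i,G}$ with entries in $[0,1]$ by
\[
y_{i,G}(o)=\frac{\pi_{o,i}}{b_i}\quad\text{for }o\in O\cap R(G),
\]
and zero elsewhere. Let $y_{i,G}^{<o}$ keep only the entries that precede $o$. For every $o\in O$, put
\[
\kappa_{i,o}(G)=\kappa_o\left(\one_G+y_{i,G}^{<o}\right),\qquad w_{i,o}(G)=\ln\left(1+\frac1{\kappa_{i,o}(G)}\right).
\]

Consider the fractional solution
\[
x=\sum_ib_i\one_{G_i}+\one_{O\cap U^+}.
\]
It is supported on $U^+$ and has total weight at most $(\beta+1)k$. Therefore
\begin{equation}\label{eq:round}
Z(x)\le\frac{\|x\|_1^k}{k!}\maxdet_k(U^+)\le\left(e(\beta+1)\right)^k\maxdet_k(U).
\end{equation}

Call the points of $O\setminus U^+$ \emph{lost}. Add them to $x$ in order, each with weight $1$. At the end, the value of $Z$ is at least $\det(O)$. Just before a lost point $o$ is added, the current vector is coordinatewise at least
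\[
\sum_ib_i\one_{G_i}+\one_{\{o'\in O:\,o'<o\}}\ \ge\ \sum_ib_i\left(\one_{G_i}+y_{i,G_i}^{<o}\right),
\]
because $\sum_i\pi_{o',i}=1$ for each $o'$. By Lemma~\ref{lem:kappa}, the value of $\kappa_o$ at the current vector is at least
\[
\bar\kappa_o=\sum_ib_i\,\kappa_{i,o}(G_i).
\]
Let $j=\sigma(o)$, and put $X_o=\kappa_{j,o}(G_j)/\bar\kappa_o$. For points of $O$ that are not lost, put $X_o=0$. By \eqref{eq:affine}, adding $o$ increases $\ln Z$ by at most
\[
\ln\left(1+\frac{X_o}{\kappa_{j,o}(G_j)}\right)\le w_{j,o}(G_j)+\ln\max\{1,X_o\}.
\]
The lost points on machine $i$ are those of $O\cap R(G_i)\cap P_i$. Combining this with \eqref{eq:round}, we obtain
\begin{equation}\label{eq:master}
L\le k\ln\left(e(\beta+1)\right)+\sum_iW_i+\sum_{o\in O}\ln\max\{1,X_o\},
\end{equation}
where
\[
W_i=\sum_{o\in O\cap R(G_i)\cap P_i}w_{i,o}(G_i).
\]

We bound these terms using three claims that are proved below. Let
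\[
s_i=\frac1{b_i}\sum_{o\in O}\pi_{o,i},\qquad\mu_i=b_i\,k\ln(1+16s_i),\qquad\mu=\sum_i\mu_i .
\]
Since $\sum_ib_is_i=k$, concavity gives $\mu\le\beta k\ln(1+16k/\beta)$. If $\beta\le k$, this is at most $\beta k\ln(17k/\beta)$.

By the observation after \eqref{eq:interval} and by Claim~\ref{cl:budget},
\[
\EE[W_i\mid G_i=G]=\sum_{o\in O\cap R(G)}\pi_{o,i}\,w_{i,o}(G)\le\min\left\{b_i\ln(4^k\rho(P)),\ \mu_i\right\}.
\]
We have $\ln\max\{1,X\}\le X/e$ for $X\ge0$. By Claim~\ref{cl:mix}, the last sum in \eqref{eq:master} therefore has mean at most $k/e$. Since $e^{1+1/e}(\beta+1)\le4(\beta+1)\le8^\beta$, we conclude that
\[
\EE L\le\beta k\ln8+\min\left\{\beta\ln(4^k\rho(P)),\ \mu\right\}.
\]
This proves both bounds on $\alpha$.

For the tail bound, let $\bar X$ be the average of the $X_o$. By Markov's inequality, $\bar X\le2/\delta$ with probability at least $1-\delta/2$. In that case the last sum in \eqref{eq:master} is at most
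\[
\sum_o\ln(1+X_o)\le k\ln(1+\bar X)\le k\ln(3/\delta).
\]
Substituting this and Claim~\ref{cl:tail} into \eqref{eq:master} completes the proof of (b).
\end{proof}

\begin{claim}\label{cl:budget}
For every $i$ and every $G$ in the range of $c$,
\[
\sum_{o\in O\cap R(G)}\pi_{o,i}\,w_{i,o}(G)\le\min\left\{b_i\ln(4^k\rho(P)),\ \mu_i\right\}.
\]
Moreover, $w_{i,o}(G)\le3k$ for each $o\in O\cap R(G)$.
\end{claim}
\begin{proof}
For $T\subseteq O\cap R(G)$, let $\Lambda(T)=\ln\left(Z(\one_{G\cup T})/\det(G)\right)$. We first show that
\begin{equation}\label{eq:Lambda}
\Lambda(T)\le\min\left\{\ln(4^k\rho(P)),\ k\ln(1+16|T|)\right\}.
\end{equation}
The set $G\cup T$ has at most $4^k$ subsets of size $k$, and $\greedy(G\cup T)=G$. The second bound thus follows from Theorem~\ref{thm:swap}. If $G$ has no dummies, the first bound follows from the definition of $\rho(P)$.

Suppose that $G$ has $k-j>0$ dummies. Then $S=(G\cap P)\cup T$ has rank $j$, and $G\cap P=\greedy_j(S)$. Every independent $k$-subset of $G\cup T$ consists of these dummies and $j$ points of $S$. Its determinant is again at most $\rho(P)\det(G)$. This proves \eqref{eq:Lambda}.

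Now write $y=y_{i,G}$, and let $T$ contain each $o$ independently with probability $y(o)$. Let $T^{<o}$ be the part of $T$ that precedes $o$. By \eqref{eq:affine} and independence,
\begin{align*}
\EE\Lambda(T)&=\sum_oy(o)\,\EE\ln\left(1+\frac1{\kappa_o(\one_{G\cup T^{<o}})}\right)\\
&\ge\sum_oy(o)\ln\left(1+\frac1{\kappa_o(\one_G+y^{<o})}\right)
=\frac1{b_i}\sum_{o\in O\cap R(G)}\pi_{o,i}\,w_{i,o}(G).
\end{align*}
The inequality is Jensen's, since $\kappa_o$ is concave and $\kappa\mapsto\ln(1+1/\kappa)$ is convex and decreasing. As $\EE|T|\le s_i$, the first assertion follows from \eqref{eq:Lambda} and concavity of the logarithm.

For the second assertion, monotonicity of $\kappa_o$ gives $w_{i,o}(G)\le\Lambda(\{o\})\le k\ln17\le3k$.
\end{proof}

\begin{claim}\label{cl:mix}
$\EE X_o\le1$ for every $o\in O$.
\end{claim}
\begin{proof}
Condition on the machines of all points other than $o$. This fixes the sets $G_i'=c(P_i\setminus\{o\})$ and the positive numbers $a_i=\kappa_{i,o}(G_i')$. If $o$ is lost, then $G_i=G_i'$ for all $i$ by \eqref{eq:interval}. In every case, therefore, $X_o\le a_{\sigma(o)}/\sum_ib_ia_i$. The conditional mean of the right-hand side is $\sum_i\pi_{o,i}a_i/\sum_ib_ia_i\le1$.
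\end{proof}

\subsection{Concentration}
The variables $W_i$ are dependent. We separate them with an inequality in the spirit of the Hadamard-type bound for permanents of Carlen, Lieb and Loss \cite{CLL06}.

\begin{lemma}\label{lem:decouple}
For nonnegative functions $f_1,\dots,f_m$ on the subsets of $P$,
\[
\EE\prod_{i=1}^mf_i(P_i)\le\prod_{i=1}^m\left(\EE f_i(P_i)^2\right)^{1/2}.
\]
\end{lemma}
\begin{proof}
First let $P=\{p\}$, and write $\pi_i=\pi_{p,i}$. By continuity and scaling, we may assume that $f_i(\emptyset)=1$. Let $a_i=f_i(\{p\})$, $u_i=\sqrt{\pi_i}$ and $v_i=\sqrt{\pi_i}\,(a_i-1)$. The matrix $I+uv^T$ has determinant $\sum_i\pi_ia_i$, which is the left-hand side. Its $i$-th column has squared norm
\[
1+2u_iv_i+v_i^2=1-\pi_i+\pi_ia_i^2=\EE f_i(P_i)^2 .
\]
Hadamard's inequality settles this case.

In general, condition on all points except one point $p$, and apply the one-point case. This replaces $f_i$ by the function
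\[
S\mapsto\left(\pi_{p,i}f_i(S\cup\{p\})^2+(1-\pi_{p,i})f_i(S)^2\right)^{1/2}
\]
on subsets of $P\setminus\{p\}$, which has the same second moment. Induction on $|P|$ finishes the proof.
\end{proof}

\begin{claim}\label{cl:tail}
For $\eps,\delta\in(0,1]$, with probability at least $1-\delta/2$,
\[
\sum_iW_i\le(1+\eps)\mu+\frac{6k}{\eps}\ln\frac2\delta .
\]
\end{claim}
\begin{proof}
Let $\theta=\eps/(6k)$. By Claim~\ref{cl:budget}, $2\theta w_{i,o}(G)\le\eps$ for $o\in O\cap R(G)$. On $[0,\eps]$ we have $e^s-1\le(1+\eps)s$. Hence
\[
\EE\left[e^{2\theta W_i}\mid G_i=G\right]=\prod_{o\in O\cap R(G)}\left(1+\pi_{o,i}\left(e^{2\theta w_{i,o}(G)}-1\right)\right)\le e^{2\theta(1+\eps)\mu_i}.
\]
Each $W_i$ is a function of $P_i$, so Lemma~\ref{lem:decouple} gives $\EE e^{\theta\sum_iW_i}\le e^{\theta(1+\eps)\mu}$. Now apply Markov's inequality.
\end{proof}

\begin{remark}
The proof uses $\pi_{p,i}\le b_i$ only for $p\in O$. The factor $(32k)^k$ therefore holds as soon as the $k$ points of one optimal solution are routed uniformly and independently, even if all other points are placed adversarially in advance.
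\end{remark}

\section{The Exponent is Attained}\label{sec:lower}
\subsection{The Construction}
Scaling the coordinates at very different rates turns greedy into Gaussian elimination with partial pivoting. At step $l$, this elimination picks as pivot the vector whose current $l$-th entry is largest in absolute value. It then subtracts multiples of the pivot to clear the $l$-th entry of all other vectors.

To make this precise, let $\Sigma=\diag(\tau,\tau^2,\dots,\tau^k)$. For $y_1,\dots,y_l\in\RR^k$, let $\Delta(y_1,\dots,y_l)$ be their minor on the first $l$ coordinates. The Cauchy--Binet formula gives
\[
\det(\{\Sigma y_1,\dots,\Sigma y_l\})=\tau^{l(l+1)}\left(\Delta(y_1,\dots,y_l)^2+O(\tau^2)\right).
\]
After pivoting on $y_1,\dots,y_{l-1}$, the $l$-th entry of a vector $y$ equals
\[
\Delta(y_1,\dots,y_{l-1},y)/\Delta(y_1,\dots,y_{l-1}).
\]
Suppose that each pivot entry is nonzero and strictly largest in absolute value, apart from copies of the pivot. Then, for small $\tau$, greedy picks exactly the scaled pivots. For a finite list of vectors, one $\tau$ works for all such sets of copies of them. Also, $\Sigma$ multiplies the determinants of all $k$-sets by the same number. From now on we omit $\Sigma$ from the notation.

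Our instance is built on a block version of Wilkinson's example of growth under partial pivoting \cite{Wil61}. Its parameters are a power of two $t\ge64$ and integers $r\ge1$ and $q\ge0$. Let $J$ be the largest even integer with $(J+r(q+1))t\le k$, and assume that $J\ge2$. Then
\begin{equation}\label{eq:J}
Jt\ge k-(r(q+1)+2)t .
\end{equation}
Let $M$ be one half of the symmetric $t\times t$ Sylvester--Hadamard matrix. Its entries are $\pm\frac12$, and
\[
M^J=\Gamma I,\qquad\text{where}\quad\Gamma=(t/4)^{J/2}\ge16 .
\]
Put $\gamma=(q+1)^{-1/2}$. Below, $g\in[r]$ is a \emph{group}, $a\in[t]$ is a \emph{slot}, $l\in[q]$ and $j\in[J]$.

We name the standard basis vectors of $\RR^k$ in order. First come the $z_{g,a,l}$. Next come the $e_{j,a}$, by increasing $j$. The remaining ones are called \emph{targets}, and $rt$ of the targets are named $f_{g,a}$. Set $e_{J+1,a}=0$. We use four kinds of vectors.
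\begin{itemize}
\item The \emph{background} consists of every $z_{g,a,l}$, the vector $2f$ for every target $f$, and the \emph{chain} vectors
\[
u_{j,a}=e_{j+1,a}-\sum_{a'}M_{aa'}\,e_{j,a'} .
\]
\item The \emph{probes} are $2(z_{g,a,l}-\gamma e_{1,a})$.
\item The \emph{heads} are $h_{g,a}=(1+\gamma^2g/r)\,e_{1,a}+f_{g,a}+\gamma\sum_lz_{g,a,l}$.
\item The \emph{prizes} are $(\Gamma/4)f_{g,a}$.
\end{itemize}

A set $S$ of copies of these vectors is \emph{complete} if it contains the background and at least one head for each slot. Let $n_{g,a}$ be the number of $l$ for which $S$ contains probe $(g,a,l)$. The \emph{winner} $g(a)$ of slot $a$ is the group that maximizes $n_{g,a}+g/r$ among those with $h_{g,a}\in S$. It is unique, because these numbers are distinct modulo $1$.

\begin{claim}\label{cl:run}
On a complete set, greedy picks exactly the following:
\begin{enumerate}
\item[(i)] for each $(g,a,l)$, the probe if it is present, and $z_{g,a,l}$ otherwise;
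\item[(ii)] the heads $h_{g(a),a}$ and all chain vectors;
\item[(iii)] for each target $f$ other than the $f_{g(a),a}$, its prize if one is present, and $2f$ otherwise.
\end{enumerate}
In particular, it never picks the prize of the winner of a slot.
\end{claim}
\begin{proof}
We carry out the elimination.

The coordinates $z_{g,a,l}$ exist only if $q\ge1$, and then $\gamma<1$. In such a coordinate the nonzero entries are $2$ for the probe, $1$ for the background vector and $\gamma$ for the head. This gives (i). When the probe is the pivot, the head gains $\gamma^2e_{1,a}$, and the background vector becomes the \emph{leftover} $\gamma e_{1,a}$. After these steps, $h_{g,a}$ has become $\lambda_{g,a}e_{1,a}+f_{g,a}$, where
\[
\lambda_{g,a}=1+\gamma^2(n_{g,a}+g/r)\in(1,2].
\]

In coordinate $e_{1,a}$, all vectors other than heads have entries of absolute value less than $1$. The pivot is therefore the head of the winner. The elimination substitutes $-\phi_a$ for $e_{1,a}$, where $\phi_a=f_{g(a),a}/\lambda_{g(a),a}$. The other heads and the leftovers are now supported on targets, with entries of absolute value at most $1$.

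We claim that once the blocks $e_{1,\cdot},\dots,e_{j,\cdot}$ are eliminated, $u_{j,a}$ has become
\[
e_{j+1,a}+\sum_{a'}(M^j)_{aa'}\,\phi_{a'},
\]
and later chain vectors are unchanged. For $j=1$ this is the substitution just made. If it holds for some $j<J$, then $u_{j,a}$ has entry $1$ in coordinate $e_{j+1,a}$, and its only competitors have entries $\pm\frac12$. So it is the pivot. Substituting $-\sum_{a'}(M^j)_{aa'}\phi_{a'}$ for each $e_{j+1,a}$ gives the statement for $j+1$.

At the end, $u_{J,a}$ has become $\Gamma\phi_a$. Its entry in coordinate $f_{g(a),a}$ is at least $\Gamma/2$. A prize has entry $\Gamma/4$, a background vector has entry $2$, and all other entries are at most $1$ in absolute value. Since $\Gamma/2>\Gamma/4>2>1$, the pivots on the targets are as stated. Each of them is a multiple of one basis vector, so it changes no other coordinate.
\end{proof}

\begin{claim}\label{cl:loss}
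Let $P$ be a set of copies of these vectors that contains the background and exactly one copy of each prize. If $U\subseteq P$ misses $\ell$ prizes, then
\[
\ln\frac{\maxdet_k(P)}{\maxdet_k(U)}\ge\ell J\ln(t/4)-5k .
\]
\end{claim}
\begin{proof}
The chain forms a block triangular matrix on the coordinates $e_{j,a}$, with diagonal blocks $-M$. Its Gram determinant is $(t/4)^{Jt}$. Take the background and replace each $2f_{g,a}$ by the corresponding prize. This shows that
\[
\maxdet_k(P)\ge(t/4)^{Jt}(\Gamma/4)^{2rt}.
\]
An independent subset of $U$ has at most $Jt$ chain vectors, each of squared norm at most $1+t/4\le6\cdot t/4$. It has at most $rt-\ell$ prizes. All other vectors have squared norm at most $6$. By Hadamard's inequality,
\[
\maxdet_k(U)\le6^k(t/4)^{Jt}(\Gamma/4)^{2(rt-\ell)}.
\]
The ratio is at least $(t/4)^{J\ell}16^{-\ell}6^{-k}$. The claim follows because $\ell\le k$ and $\ln96<5$.
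\end{proof}

\subsection{Routing the Construction}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Write $\Pi=\{\pi^1,\dots,\pi^r\}$, and ignore machines that no distribution reaches. We will choose $q$ depending only on $\Pi$ and $\eps$. Let $t$ be the largest power of two that is at most $k/\ln k$. By \eqref{eq:J}, for fixed $r$ and $q$,
\begin{equation}\label{eq:asym}
Jt\ln(t/4)=(1-o(1))\,k\ln k .
\end{equation}

Include one copy of each probe and each prize, and route those of group $g$ with $\pi^g$. For each distribution in $\Pi$, include $N$ copies of each background vector and each head, routed with that distribution. Choose $N$ so large that, with probability at least $1-1/k$, every machine receives the whole background and all heads.

Let $g(i,a)$ be the group that maximizes $n_{g,a}+g/r$ on machine $i$. It depends only on the probes of slot $a$. On machine $i$, the count $n_{g,a}$ is binomial with parameters $q$ and $\pi_i^g$. By the law of large numbers, as $q\to\infty$,
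\[
\EE\,\pi_i^{g(i,a)}\longrightarrow\max_g\pi_i^g .
\]
Fix $q$ so that $\sum_i\EE\,\pi_i^{g(i,a)}\ge\beta-\eps/3$.

Let $\ell_a$ be the number of groups $g$ such that prize $(g,a)$ lands on a machine $i$ with $g(i,a)=g$. Prizes are routed independently of probes, so
\[
\EE\ell_a=\sum_i\EE\,\pi_i^{g(i,a)}\ge\beta-\eps/3 .
\]
The variables $\ell_1,\dots,\ell_t$ are independent and lie in $[0,r]$. Since $t\to\infty$, their sum is at least $(\beta-\eps/2)t$ with probability $1-o(1)$. If every machine has the background and all heads, then by Claim~\ref{cl:run} all these prizes are missing from $U$. Claim~\ref{cl:loss} and \eqref{eq:asym} now give (a).

(b) Take $r=m$ and $q=0$, and let $t$ be the largest power of two that is at most $u/\ln u$. By \eqref{eq:J}, $Jt\ge k(1-3/\ln u)$. For large $u_0$, we thus have $t\ge64$ and $J\ge2$. Let $P_g$ consist of a copy of the background together with the heads and prizes of group $g$. Group $g$ wins every slot in $P_g$, so $U$ misses all $mt$ prizes. Using Claim~\ref{cl:loss} and $u/(8\ln u)\le t/4\le u$, we get
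\[
L\ge mk\left(1-\frac3{\ln u}\right)\ln\frac t4-5k\ge mk\left(\ln\frac u{8\ln u}-8\right).
\]

(c) A random $k\times k$ sign matrix has expected squared determinant $k!$. So there are $k$ vectors with entries $\pm\frac12$ whose Gram determinant is at least $k!/4^k\ge(k/(4e))^k$. Let $P$ consist of these vectors and $N$ copies of the standard basis, all scaled by $\Sigma$. A machine that receives the whole basis picks exactly the basis. As $N\to\infty$, this happens on all machines with probability tending to $1$, and then $L\ge k\ln(k/(4e))$. Since $L\ge0$ always and $4e<11$, part (c) follows.
\end{proof}

\begin{remark}\label{rem:swap}
Take $r=1$ and $q=0$. The greedy solution contains the chain, which spans all the $e_{j,a}$. Swapping a head for its prize therefore multiplies the volume by $\Gamma/4$. For $t=64$, this is $2^{\Omega(k)}$. Swapping all $t$ heads multiplies the determinant by at least $(t/4)^{k-3t}16^{-t}$. Hence Theorem~\ref{thm:swap} is tight up to $2^{O(k)}$ for all powers of two $t$ with $64\le t\le k/\ln k$.
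\end{remark}

\section{Application to Multi-Round Determinant Maximization}
In practice the union of the coresets is again reduced by greedy. In \emph{$r$-round greedy}, round $g$ applies Algorithm~\ref{alg:coreset} to the surviving points, with a fresh uniform routing to $m_g$ machines. The last round has $m_r=1$, so it returns $k$ points. The case $r=2$ is the randomized distributed greedy algorithm studied in \cite{MZ15,BENW15}, which builds on \cite{MKSK13}.

\begin{theorem}\label{thm:rounds}
Let $G$ be the output of $r$-round greedy. For every $P$ of rank at least $k$ and all $m_1,\dots,m_{r-1}$,
\[
\EE\ln\frac{\maxdet_k(P)}{\det(G)}\le rk\ln(32k).
\]
Conversely, for fixed $r$ and $k\to\infty$, there are $P\subseteq\RR^k$ and $m_1,\dots,m_{r-1}$ for which this logarithm is at least $(r-o(1))k\ln k$ with probability $1-o(1)$. The lower bound also holds for the best set computed by any machine in any round.
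\end{theorem}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $\beta=1$ to each round, conditioned on the earlier rounds, and add the losses.

For the lower bound, use the construction with $r$ groups, $q=0$, and $t$ as in \eqref{eq:asym}. The winner of a slot is now the largest group whose head is present. Let $P$ contain $N_1$ copies of the background, $N_g$ copies of each head of group $g$, and one copy of each prize. The \emph{rare} points of round $g$ are the prizes of groups at least $g$ and the heads of groups greater than $g$.

Set $m_r=N_r=1$, and choose the other parameters for $g=r-1,\dots,1$ in turn. First take $m_g$ so large that it exceeds the number of rare points by at least $N_{g+1}$, and that the rare points go to distinct machines with probability at least $1-1/k$. Then take $N_g$ so large that, given $N_g$ copies of the background and of the heads of group $g$, every machine receives all these vectors with probability at least $1-1/k$.

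Outside an event of probability at most $2r/k$, the following invariant holds. At the start of round $g$, the surviving points include at least $N_g$ copies of the background, all heads and prizes of groups at least $g$, and no other prizes.

This is true for $g=1$. Suppose that it holds for some $g<r$, and that both events above occur in round $g$. Then group $g$ wins every slot on every machine, except where a rare head wins its own slot. Claim~\ref{cl:run} gives the following.
\begin{itemize}
\item The prizes of group $g$ are discarded, and all other rare points survive.
\item A machine without a rare point keeps all background vectors except the $2f_{g,a}$. There are at least $N_{g+1}$ such machines.
\item Each of the $N_{g+1}$ machines with a copy of $h_{g+1,a}$ keeps $2f_{g,a}$.
\end{itemize}
This is the invariant for $g+1$.

In round $r$, group $r$ wins every slot, so $G$ contains no prize. In earlier rounds, no machine holds more than one prize. Every computed set therefore misses at least $rt-1$ prizes. Claim~\ref{cl:loss} and \eqref{eq:asym} finish the proof.
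\end{proof}

\begin{remark}
For a positive semidefinite kernel matrix $K$, the matrix $I+K$ is a Gram matrix. Two-round greedy therefore maximizes $\ln\det(I+K_S)$ over $k$-sets $S$ to within an additive $2k\ln(32k)$ in expectation, however large the optimum is. This is the information gain objective of \cite{MKSK13}, for which \cite{MZ15,BENW15} guarantee a constant fraction of the optimum.
\end{remark}

\section{Conclusion}
For every fixed finite family of independent routing distributions, the greedy coreset has worst-case factor $k^{(\beta+o(1))k}$, where $\beta$ is the bias. This answers the question of \cite{GMS23} about the constant in the exponent. No constant works for all partitions, and the constant is $1$ for uniformly random ones.

Several questions remain. Our upper bound uses independence, so it does not directly cover random partitions with prescribed part sizes, or merge trees that do not reshuffle between levels. Our lower bounds concern greedy only, and they use repeated points and widely separated scales. It would be interesting to know how much smaller the exponent can be when the number of points and the condition number are both moderate.

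\begin{thebibliography}{99}

\bibitem{BENW15}
R.~Barbosa, A.~Ene, H.~Nguyen, and J.~Ward.
The power of randomization: Distributed submodular maximization on massive datasets.
In \emph{ICML}, 2015.

\bibitem{BGLS01}
H.~H. Bauschke, O.~G\"uler, A.~S. Lewis, and H.~S. Sendov.
Hyperbolic polynomials and convex analysis.
\emph{Canadian Journal of Mathematics}, 53, 2001.

\bibitem{CLL06}
E.~Carlen, E.~H. Lieb, and M.~Loss.
An inequality of Hadamard type for permanents.
\emph{Methods and Applications of Analysis}, 13, 2006.

\bibitem{CM09}
A.~\c{C}ivril and M.~Magdon-Ismail.
On selecting a maximum volume sub-matrix of a matrix and related problems.
\emph{Theoretical Computer Science}, 410, 2009.

\bibitem{DGTY24}
A.~Damle, S.~Glas, A.~Townsend, and A.~Yu.
How to reveal the rank of a matrix?
arXiv:2405.04330, 2024.

\bibitem{DEFM15}
M.~Di~Summa, F.~Eisenbrand, Y.~Faenza, and C.~Moldenhauer.
On largest volume simplices and sub-determinants.
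In \emph{SODA}, 2015.

\bibitem{Gar59}
L.~G\r{a}rding.
An inequality for hyperbolic polynomials.
\emph{Journal of Mathematics and Mechanics}, 8, 1959.

\bibitem{GMS23}
S.~Gollapudi, S.~Mahabadi, and V.~Sivashankar.
Composable coresets for determinant maximization: Greedy is almost optimal.
arXiv:2309.15286, 2023.

\bibitem{GE96}
M.~Gu and S.~C. Eisenstat.
Efficient algorithms for computing a strong rank-revealing QR factorization.
\emph{SIAM Journal on Scientific Computing}, 17, 1996.

\bibitem{IMMM14}
P.~Indyk, S.~Mahabadi, M.~Mahdian, and V.~S. Mirrokni.
Composable core-sets for diversity and coverage maximization.
In \emph{PODS}, 2014.

\bibitem{IMOR20}
P.~Indyk, S.~Mahabadi, S.~Oveis~Gharan, and A.~Rezaei.
Composable core-sets for determinant maximization problems via spectral spanners.
In \emph{SODA}, 2020.

\bibitem{IWK20}
I.~Issa, A.~B. Wagner, and S.~Kamath.
An operational approach to information leakage.
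\emph{IEEE Transactions on Information Theory}, 66, 2020.

\bibitem{Kah66}
W.~Kahan.
Numerical linear algebra.
\emph{Canadian Mathematical Bulletin}, 9, 1966.

\bibitem{KT12}
A.~Kulesza and B.~Taskar.
Determinantal point processes for machine learning.
\emph{Foundations and Trends in Machine Learning}, 5, 2012.

\bibitem{MIOR19}
S.~Mahabadi, P.~Indyk, S.~Oveis~Gharan, and A.~Rezaei.
Composable core-sets for determinant maximization: A simple near-optimal algorithm.
In \emph{ICML}, 2019.

\bibitem{MZ15}
V.~Mirrokni and M.~Zadimoghaddam.
Randomized composable core-sets for distributed submodular maximization.
In \emph{STOC}, 2015.

\bibitem{MKSK13}
B.~Mirzasoleiman, A.~Karbasi, R.~Sarkar, and A.~Krause.
Distributed submodular maximization: Identifying representative elements in massive data.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{Nik15}
A.~Nikolov.
Randomized rounding for the largest simplex problem.
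In \emph{STOC}, 2015.

\bibitem{Wil61}
J.~H. Wilkinson.
Error analysis of direct methods of matrix inversion.
\emph{Journal of the ACM}, 8, 1961.

\end{thebibliography}
\end{document}
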